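# LOWER BOUNDS FOR DESCENT METHODS BASED ON INNER CONVEX APPROXIMATIONS OF DC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function on $\mathbb R^n$, $n\ge2$, under DC constraints, by methods that move along feasible segments and never exceed the initial objective value. These include the method of Gu, Xiao and Zhang with step sizes at most one, whatever DC decomposition and admissible metric it uses at each iteration. We determine the worst-case order of the least number of segments needed to reach an $\varepsilon$-stationary point. Assume a bounded initial gap, objective subgradients bounded above and away from zero, and a uniform Slater condition. For fixed $n$, the order is $(\varepsilon^{-1}\log\varepsilon^{-1})^{1-2^{1-n}}$ if the objective and the sum of the concave parts of the constraints are Lipschitz. It is $\varepsilon^{-(1-1/n)}$ if the domain is bounded and the concave parts have Lipschitz gradients. If only a pointwise Slater condition is imposed, the order is $\varepsilon^{-2}$ already in the plane. The lower bounds hold even for methods with complete knowledge of the problem. The matching upper bounds assert that short paths exist and do not provide faster algorithms.

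*2020 Mathematics Subject Classification.* Primary: 90C26, 90C60; Secondary: 52A27.

*Key words and phrases.* DC programming, inner convex approximation, lower bound, link distance, approximate subdifferential.

## 1. Introduction

Let $n\ge2$ and give $\mathbb R^n$ its Euclidean norm. We are concerned with the DC program
$$\min\ f(x)\quad\text{s.t.}\quad G(x):=g(x)-h(x)\le0,\quad x\in K,\tag{1}$$
where $f$ and the components of $g,h:\mathbb R^n\to\mathbb R^p$ are finite convex functions and $K$ is closed and convex. The feasible set is denoted by $\Phi$. A starting point $x^0\in\Phi$ is part of the data, and $\Delta:=f(x^0)-\inf_\Phi f$ is assumed finite. Many methods for (1) take each step inside a convex subset of $\Phi$. We recall two sources of such methods.

**1.1. Subgradient-based approximations.** For $y\in\Phi$ and $V\in\partial h(y):=\partial h_1(y)\times\dots\times\partial h_p(y)$, put
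$$G_{y,V}(x):=g(x)-h(y)-V(x-y),\qquad \Phi_y(V):=\{x\in K: G_{y,V}(x)\le0\}.$$
The set $\Phi_y(V)$ is convex, and $y\in\Phi_y(V)\subseteq\Phi$. Algorithm ISCA of Gu, Xiao and Zhang [9] inexactly minimizes a model of the objective, regularized by a metric $M^k$, over $\Phi_{x^k}(V^k)$, and then performs a line search. They prove that accumulation points are stationary when the limiting approximation has a Slater point [9, Theorem 3.7], and give no iteration bound. They also allow nonconvex objectives, and lower bounds for (1) apply to that larger class.

**1.2. Other inner approximations.** The same pattern occurs in the scheme of Marks and Wright [16], the basic convex-concave procedure [14], the moving balls method [5], and sequential approximations of chance constraints [11]. A constraint has many DC decompositions, and Ahmadi and Hall [2] optimize over them to speed up the iteration. This raises the question of how much can be gained by the best possible choice of all the convex approximations.

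Iteration bounds for a proximal method with DC constraints are given in [21]. The lower bounds in [1, 8] concern the unconstrained DC algorithm with a prescribed decomposition. The oracle lower bounds in [6, 20] apply to many algorithms, but they depend on withholding information. They do not apply to a method that is handed the coefficients of a quadratic program.

We count segments instead, which amounts to measuring link distance [19]. This idea has been used for interior point methods in linear programming [3]. The closest predecessor known to us is Jarre [12], who showed that piecewise linear descent paths for a Chebyshev–Rosenbrock function need a number of segments exponential in the dimension to reduce its value by a fixed fraction. Those results do not determine the dependence on a stationarity tolerance.

Let $N_\varepsilon$ be the least number of segments of a polygonal path in $\{x\in\Phi: f(x)\le f(x^0)\}$ from $x^0$ to a point where the exact ISCA step with $M^k=I$ has length at most $\varepsilon$. ISCA itself shows that $N_\varepsilon\le\Delta/\varepsilon^2$. We prove the following.

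* With a Slater condition at every feasible point, but no uniform constants, $N_\varepsilon$ can be at least $\Delta/(2\varepsilon^2)-1$ in the plane (Proposition 4.3).
* Suppose that $\Delta$ is bounded, the subgradients of $f$ are bounded above and away from zero, and the Slater condition is uniform (Assumption 1). If $f$ and $\sum_ih_i$ are Lipschitz, the worst case of $N_\varepsilon$ has order $(\varepsilon^{-1}\log\varepsilon^{-1})^{1-2^{1-n}}$ (Theorem 4.1).
* Under Assumption 1, if $K$ is bounded and each $\nabla h_i$ is Lipschitz, the worst case has order $\varepsilon^{-(1-1/n)}$. It is attained by quadratically constrained quadratic programs (Theorem 4.2).

In the last two statements $n$ is fixed, and all bounds in the hypotheses are expressed by one fixed constant $L\ge25$.

Section 2 collects the tools. Section 3 defines the model and proves a general lower bound and the upper bounds. Section 4 constructs the worst-case examples.

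## 2. Preliminaries

We write $\mathbb B(x,r)$ for a closed ball and $e_i$ for the coordinate vectors. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $n$ and $L$ unless stated otherwise.

**Definition 2.1.** For a convex function $H:\mathbb R^n\to\mathbb R$ with conjugate $H^*$, let
$$\delta(x,v):=H(x)+H^*(v)-\langle v,x\rangle\ge0,\qquad \partial_sH(x):=\{v:\delta(x,v)\le s\}\quad(s>0).$$

**Lemma 2.2.** (i) *If $H$ is $L_0$-Lipschitz, then $\partial_sH(x)$ is a compact convex subset of $\mathbb B(0,L_0)$ containing $\partial H(x)$, and*
$$\max_{v\in\partial_sH(x)}\langle v,\zeta\rangle=\inf_{t>0}\frac{H(x+t\zeta)-H(x)+s}{t}.$$
(ii) *For a nonempty compact convex $W\subset\mathbb R^n$, there are a point $\bar v$, an orthonormal basis $\nu_1,\dots,\nu_n$ and semiaxes $b_1\ge\dots\ge b_n\ge0$ such that $\bar v+E\subseteq W\subseteq\bar v+nE$, where $E=\{\sum_jt_jb_j\nu_j:\sum_jt_j^2\le1\}$.*

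*Proof.* For (i) see [10, Chapter XI]. Part (ii) is John's theorem [13] in the affine hull of $W$. ∎

**Definition 2.3.** Let $A_1,\dots,A_m\ge2$ be integers and $T=A_1\cdots A_m-1$. The *snake* $\Gamma:[0,T]\to\mathbb R^m$ is the following unit-speed path through the grid $\prod_i\{1,\dots,A_i\}$. For $m=1$ it runs from $1$ to $A_1$. For $m>1$ it traverses the first layer of the last coordinate along the snake of dimension $m-1$, moves by $e_m$, traverses the second layer backwards, and so on.

**Lemma 2.4.** *If $\|\Gamma(\tau)-\Gamma(\tau')\|_1<1$, then $|\tau-\tau'|=\|\Gamma(\tau)-\Gamma(\tau')\|_1$.*

*Proof.* Disjoint grid edges are at distance at least one. Since $\Gamma$ visits each vertex once, the two points lie on one edge or on consecutive edges, where the identity is clear. ∎

## 3. The complexity of convex approximations methods

### 3.1. Optimality conditions

**Definition 3.1.** For $x\in\Phi$ and $V\in\partial h(x)$, let
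$$d(x,V):=\operatorname{argmin}\{f(x+d)+\tfrac12\|d\|^2: x+d\in\Phi_x(V)\}.$$
We call $x$ *$\varepsilon$-stationary* if $\|d(x,V)\|\le\varepsilon$ for some $V\in\partial h(x)$.

**Lemma 3.2.** *Let $d=d(x,V)$.*

(i) $f(x+d)\le f(x)-\|d\|^2$.

(ii) *If some $\lambda\in\mathbb R^p_+$ satisfies*
$$\operatorname{dist}\Big(0,\ \partial f(x)+\sum_i\lambda_i(\partial g_i(x)-V_i)+N_K(x)\Big)\le\varepsilon,\qquad\sum_i\lambda_i|G_i(x)|\le\varepsilon^2,\tag{2}$$
*where $N_K$ is the normal cone, then $\|d\|\le2\varepsilon$.*

*Proof.* The subproblem is 1-strongly convex and the zero step is feasible, which gives (i). Under (2), convexity yields
$$f(x+d)\ge f(x+d)+\langle\lambda,G_{x,V}(x+d)\rangle\ge f(x)-\varepsilon^2-\varepsilon\|d\|.$$
Thus $\|d\|^2\le\varepsilon^2+\varepsilon\|d\|$, and (ii) follows. ∎

Our lower bounds therefore also apply to reaching the approximate KKT condition (2), with $\varepsilon$ halved. In all our examples $h$ is continuously differentiable near every reachable point. Then $\partial g_i-\nabla h_i$ is the Clarke subdifferential of $G_i$, so (2) can be stated without reference to a decomposition.

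### 3.2. Methods and problem classes

**Definition 3.3.** A *chain with $N$ links* is a sequence $x^0,\dots,x^N$ with $[x^k,x^{k+1}]\subseteq\Phi$ for $k<N$ and $f(x^k)\le f(x^0)$ for $k\le N$. We denote by $N_\varepsilon$ the least number of links of a chain from $x^0$ to an $\varepsilon$-stationary point.

Any descent method that selects $x^{k+1}$ in a convex subset of $\Phi$ containing $x^k$ produces a chain. In particular, ISCA with step sizes at most one does so under the hypotheses of [9, Theorem 3.7]. Methods that leave $\Phi$, or jump across its complement, are not covered. Applying Lemma 3.2(i) to the iteration $x^{k+1}=x^k+d(x^k,V^k)$ gives the standard estimate
$$N_\varepsilon\le\Delta/\varepsilon^2.\tag{3}$$

Fix $L\ge1$. We combine the first assumption below with either of the other two.

**Assumption 1.** (a) $\Delta\le L$, and $1/L\le\|\xi\|\le L$ for all $x\in K$ and $\xi\in\partial f(x)$.

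(b) For all $y\in\Phi$ and $V\in\partial h(y)$, there is $z\in\mathbb B(y,L)$ such that $\mathbb B(z,1/L)\subseteq K$ and every component of $G_{y,V}$ is at most $-1/L$ on $\mathbb B(z,1/L)$.

**Assumption 2.** The functions $f$ and $h_1+\dots+h_p$ are $L$-Lipschitz on $\mathbb R^n$.

**Assumption 3.** The diameter of $K$ is at most $L$, and each $h_i$ has an $L$-Lipschitz gradient.

### 3.3. A general lower bound

We confine all chains to a narrow winding valley. The objective decreases along its floor just fast enough to exclude $\varepsilon$-stationary points before the far end. Throughout this subsection, $m=n-1$ and $0<\varepsilon<1/6$.

**Definition 3.4.** Take a snake $\Gamma$, a polytope $U\subset\mathbb R^m$, a diffeomorphism $q:U\to\prod_i[0,A_i+1]$ and a function $\omega:U\to(0,1]$. Let $\varphi:\mathbb R^m\to\mathbb R$ be convex, and suppose that its restriction to $U$ has a 1-Lipschitz gradient of norm at most one. Put $\gamma=q^{-1}\circ\Gamma$, let $\ell(\tau)$ be the length of $\gamma([0,\tau])$, and set
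$$s(\tau)=7\varepsilon\ell(\tau),\qquad D(y,u)=\varphi(y)-\varphi(u)-\langle\nabla\varphi(u),y-u\rangle\quad(y,u\in U).$$
These data form a *valley* if the following hold.

* **(V1)** If $D(y,u)\le4\max\{\omega(y),\omega(u)\}$, then $\|q(y)-q(u)\|_1\le1/5$ and $\omega(y)\le2\omega(u)$.
* **(V2)** $s(\tau)\le\omega(\gamma(\tau))$ for all $\tau$.
* **(V3)** If $\tau_1\le T-1$ and $y\in\operatorname{conv}\gamma([\tau_1,\tau_1+\frac12])$, then some $\tau\in(\tau_1,T]$ satisfies
$$D(\gamma(\tau),y)<D(\gamma(\tau_1),y)+\varepsilon(\ell(\tau)-\ell(\tau_1)).$$

Given a valley, define
$$\sigma(v)=\max_{0\le\tau\le T}\{\langle v,\gamma(\tau)\rangle-\varphi(\gamma(\tau))+s(\tau)\},\qquad\psi(u)=\max_{\|v\|\le2}\{\langle v,u\rangle-\sigma(v)\}.$$
The function $\psi$ is convex and 2-Lipschitz. Let $K\subseteq\mathbb R^m\times\mathbb R$ be a closed convex set whose interior contains every $(u,w)$ with $u\in\operatorname{int}U$ and $0\le w-\varphi(u)\le1$. Consider
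$$\min\ f(u,w)=\varphi(u)-w\quad\text{s.t.}\quad[w+\psi(u)]-2\varphi(u)\le0,\quad(u,w)\in K,\tag{4}$$
with $x^0=(\gamma(0),\varphi(\gamma(0)))$.

Writing $F=\psi-\varphi$, the constraint reads $f(u,w)\ge F(u)$. The definition of $\sigma$ gives $F(\gamma(\tau))\le-s(\tau)$. Hence $x^0$ is feasible, and $f(x^0)=0$. If $v\in\partial\varphi(u)$ and $\|v\|\le2$, then using this $v$ in the definition of $\psi$ gives
$$F(u)\ge\min_\tau\{\varphi(\gamma(\tau))-\varphi(u)-\langle v,\gamma(\tau)-u\rangle-s(\tau)\}\ge-1.\tag{5}$$

Let $\Omega=\{u\in U:F(u)\le0\}$. For $u\in\Omega$, choose a minimizer $\tau(u)$ of $D(\gamma(\tau),u)-s(\tau)$. By (5), (V2) and (V1),
$$D(\gamma(\tau(u)),u)\le s(\tau(u)),\qquad\|\Gamma(\tau(u))-q(u)\|_1\le\tfrac15,\qquad-F(u)\le s(\tau(u))\le2\omega(u).\tag{6}$$
In particular, $\Omega\subset\operatorname{int}U$.

**Lemma 3.5.** *Every chain of (4) from $x^0$ lies, together with its segments, in $(\Omega\times\mathbb R)\cap\operatorname{int}K$. Consecutive points $(u,w)$ and $(u',w')$ satisfy $|\tau(u)-\tau(u')|\le4/5$.*

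*Proof.* Since $f$ is convex, $F(u)\le f(u,w)\le0$ along all segments. Their projection to $\mathbb R^m$ is connected, starts in $\Omega$, and cannot meet the boundary of $U$. It therefore stays in $\Omega$. By (5), $0\le w-\varphi(u)\le1$ along the chain, which proves the first claim.

Let $\bar u=(u+u')/2$. The midpoint of the link is feasible, while $w\ge\varphi(u)$ and $w'\ge\varphi(u')$. Thus
$$F(\bar u)\le\varphi(\bar u)-\tfrac12(w+w')\le-\tfrac12\big(D(u,\bar u)+D(u',\bar u)\big).$$
By (6), $D(u,\bar u)+D(u',\bar u)\le4\omega(\bar u)$. Now (V1) and (6) give $\|\Gamma(\tau(u))-\Gamma(\tau(u'))\|_1\le4/5$, and Lemma 2.4 applies. ∎

**Lemma 3.6.** *If $y\in\Omega$, $v\in\partial\psi(y)$ and $\|v-\nabla\varphi(y)\|\le6\varepsilon$, then $\tau(y)\ge T-2$.*

*Proof.* Put $\xi=v-\nabla\varphi(y)$. The function $\psi$ is conjugate to the sum of $\sigma$ and the indicator of $\mathbb B(0,2)$, and $\|v\|<2$. By [18, Theorem 23.5], $y\in\partial\sigma(v)=\operatorname{conv}\gamma(I)$, where $I$ is the compact set of maximizers in the definition of $\sigma(v)$. Equivalently, $I$ is the set of minimizers of
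$$\Psi(\tau)=D(\gamma(\tau),y)-s(\tau)-\langle\xi,\gamma(\tau)\rangle.$$
For $\tau\in I$, the inequality $\Psi(\tau)\le\Psi(\tau(y))$, together with (6) and (V2), gives
$$D(\gamma(\tau),y)\le s(\tau)+|s(\tau)-s(\tau(y))|\le\max\{2s(\tau),s(\tau(y))\}\le2\max\{\omega(\gamma(\tau)),\omega(y)\}.$$
By (V1), (6) and Lemma 2.4, the set $I\cup\{\tau(y)\}$ has diameter at most $2/5$.

Suppose that $\tau(y)<T-2$. Then (V3) applies to $\tau_1=\min I$ and gives $\tau>\tau_1$ with
$$\Psi(\tau)-\Psi(\tau_1)<(\varepsilon-7\varepsilon+6\varepsilon)(\ell(\tau)-\ell(\tau_1))=0.$$
This contradicts $\tau_1\in I$. ∎

**Theorem 3.7.** *For every valley, problem (4) satisfies $N_\varepsilon\ge T-3$.*

*Proof.* Let a chain end at an $\varepsilon$-stationary point $x^N=(u,w)$ with step $d=(d_u,d_w)$. Appending $x^N+d$ gives another chain. By Lemma 3.5, $y=u+d_u\in\Omega$ and $x^N+d\in\operatorname{int}K$. A small decrease of the last coordinate produces a Slater point of the subproblem. Hence there are $\lambda\ge0$ and $v\in\partial\psi(y)$ with
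$$-1+d_w+\lambda=0,\qquad\nabla\varphi(y)+d_u+\lambda(v-2\nabla\varphi(u))=0.$$
It follows that $|\lambda-1|\le\varepsilon$ and
$$\lambda(v-\nabla\varphi(y))=-d_u+2\lambda(\nabla\varphi(u)-\nabla\varphi(y))+(\lambda-1)\nabla\varphi(y).$$
Thus $\|v-\nabla\varphi(y)\|\le2\varepsilon+2\varepsilon/\lambda\le6\varepsilon$, and $\tau(y)\ge T-2$ by Lemma 3.6. On the other hand, $\tau(\gamma(0))\le1/5$ by (6) and Lemma 2.4. Lemma 3.5 then gives $\tau(y)\le\frac15+\frac45(N+1)\le N+1$. ∎

### 3.4. Upper bounds

We begin with a packing estimate. Its proof combines symmetric regions on which a convex function is nearly affine, in the spirit of Macbeath regions [15, 4], with Minty's parametrization of a monotone graph [17].

**Lemma 3.8.** *Let $H:\mathbb R^n\to\mathbb R$ be convex and $2L$-Lipschitz, let $s,R>0$, and let $2\le j\le n$. Denote by $b_i(x)$ the semiaxes given by Lemma 2.2(ii) for $\partial_sH(x)$. Let $X$ be a finite subset of a ball of radius $C_0sR$. Suppose that the sets $\partial_{18s}H(x)$, $x\in X$, are pairwise disjoint and that $b_j(x)\le1/R$ on $X$. Then*
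$$\sum_{x\in X}b_1(x)\cdots b_{j-1}(x)\le C(n,L,C_0).$$

*Proof.* Let $M(x)$ be the ball of radius $sR/(4n)$ about the origin in the span of $\nu_j(x),\dots,\nu_n(x)$. Take $\zeta\in M(x)$ and $v_0\in\partial H(x)$. Every $v\in\partial_sH(x)$ satisfies
$$\langle v-v_0,\zeta\rangle\le2nb_j(x)\|\zeta\|\le s/2.$$
By Lemma 2.2(i), there is $t>0$ with
$$H(x+t\zeta)-H(x)-t\langle v_0,\zeta\rangle+s<ts.$$
The left side is at least $s$, so $t>1$. Convexity gives $H(x+\zeta)-H(x)-\langle v_0,\zeta\rangle\le s$. Adding the same inequality for $-\zeta$, we obtain, for every $v\in\operatorname{dom}H^*$,
$$\delta(x+\zeta,v)+\delta(x-\zeta,v)\le2\delta(x,v)+2s.\tag{7}$$
The function $\delta(\cdot,v)$ is convex and nonnegative, and $x=\frac23(x+\frac\zeta2)+\frac13(x-\zeta)$. Hence (7) implies
$$\delta(x,v)\le2\delta(x+\zeta/2,v)+2s.\tag{8}$$

We claim that the sets $Z(x)=x+\frac12M(x)+sR\,\partial_sH(x)$, $x\in X$, are pairwise disjoint. Suppose that $x'+sRv=y'+sRv'$, where
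$$x'\in x+\tfrac12M(x),\quad y'\in y+\tfrac12M(y),\quad v\in\partial_sH(x),\quad v'\in\partial_sH(y).$$
By (7), both $\delta(x',v)$ and $\delta(y',v')$ are at most $4s$. Since $\langle v-v',x'-y'\rangle=-sR\|v-v'\|^2\le0$, we get
$$\delta(x',v')+\delta(y',v)=\delta(x',v)+\delta(y',v')+\langle v-v',x'-y'\rangle\le8s.$$
By (8), $\delta(y,v)\le18s$. Thus $v\in\partial_{18s}H(x)\cap\partial_{18s}H(y)$, which forces $x=y$.

Each $Z(x)$ contains a translate of the orthogonal sum of $\frac12M(x)$ and an ellipsoid with semiaxes $sRb_1(x),\dots,sRb_{j-1}(x)$. Its volume is therefore at least $c(sR)^nb_1(x)\cdots b_{j-1}(x)$. All the sets $Z(x)$ lie in one ball of radius $(C_0+1+2L)sR$. Comparing volumes completes the proof. ∎

We next attach strictly feasible points to a run of ISCA. Let Assumption 1 hold and let $0<\varepsilon\le1/e$. Starting from any $y^0\in\Phi$, put $y^{k+1}=y^k+d(y^k,V^k)$ with $V^k\in\partial h(y^k)$. Let $z^k$ be the point that Assumption 1(b) provides for $(y^k,V^k)$. Let $\bar k$ be the first index at which $y^k$ is $\varepsilon$-stationary or $f(z^k)\le f(y^0)$. It is finite by Lemma 3.2(i).

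For $1\le k<\bar k$ we have $f(y^k)<f(y^0)<f(z^k)$. Hence there is $t_k\in(0,1)$ such that
$$a^k=y^k+t_k(z^k-y^k)\in\Phi_{y^k}(V^k)\quad\text{satisfies}\quad f(a^k)=f(y^0).$$
Assumption 1 gives $f(y^0)-f(y^k)\le L^2t_k$. Each step before $\bar k$ has length greater than $\varepsilon$ and decreases $f$ by at least the square of its length. Consequently,
$$t_k\ge\frac{\varepsilon^2}{L^2},\qquad\sum_{i<k}\|y^{i+1}-y^i\|\le\frac{L^2t_k}{\varepsilon},\qquad\|a^k-y^k\|\le Lt_k,\qquad\max_iG_i(a^k)\le-\frac{t_k}L.\tag{9}$$
Call $I\subseteq\{1,\dots,\bar k-1\}$ *independent* if $[a^k,a^l]\not\subseteq\Phi$ for all distinct $k,l\in I$. Put $\Lambda=\varepsilon^{-1}\log\varepsilon^{-1}$.

**Lemma 3.9.** *An independent set has $O(\Lambda^{1-2^{1-n}})$ elements under Assumptions 1 and 2, and $O(\varepsilon^{-(1-1/n)})$ elements under Assumptions 1 and 3.*

*Proof.* Split $I$ into the classes $I_t=\{k\in I:t\le t_k<2t\}$, where $t=\frac12,\frac14,\dots$. By (9), a nonempty class has $t>\varepsilon^2/(2L^2)$, so there are $O(\log\varepsilon^{-1})$ such classes. Also by (9),
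$$\text{the points }a^k,\ k\in I_t,\text{ lie within distance }2Lt\text{ of a curve of length at most }2L^2t/\varepsilon.\tag{10}$$

*Under Assumption 2.* Let $H=\sum_ih_i+\max\{f,f(y^0)\}$, which is convex and $2L$-Lipschitz. The sets $\partial_{t_k/L}H(a^k)$, $k\in I$, are pairwise disjoint. Indeed, suppose that those for $k$ and $l$ have a common element. Then every point $x=(1-\theta)a^k+\theta a^l$, $0\le\theta\le1$, satisfies
$$(1-\theta)H(a^k)+\theta H(a^l)-H(x)\le\big((1-\theta)t_k+\theta t_l\big)/L.$$
Since $H-h_i$ is convex, the same holds with $h_i$ in place of $H$. Convexity of $g_i$ and (9) then give $G_i(x)\le0$, contrary to independence.

For $k\in I_t$, put $s=t/(18L)$ and $W_k=\partial_sH(a^k)$, and let $b_1,\dots,b_n$ be the semiaxes of $W_k$. Because $f(a^k)=f(y^0)$, the set $\partial H(a^k)$ contains a translate of $[0,\xi]$ with $\xi\in\partial f(a^k)$. Hence $b_1\ge1/(2nL)$.

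Set $r=\Lambda^{2^{1-n}}$ and $R_j=r^{2^{j-2}}$ for $2\le j\le n+1$. Then
$$R_2\cdots R_{j-1}=R_j/r,\qquad1\le R_2\le\dots\le R_n=\Lambda^{1/2}\le1/\varepsilon,\qquad R_{n+1}=\Lambda.$$
Define the *type* of $k$ as the least $j\in\{2,\dots,n\}$ with $b_j\le1/R_j$, or as $n+1$ if there is none. An index of type $j$ satisfies
$$b_1\cdots b_{j-1}\ge cr/R_j.\tag{11}$$

The sets $W_k$, $k\in I$, are disjoint subsets of $\mathbb B(0,2L)$. For type $n+1$, (11) shows that $W_k$ has volume at least $cr/\Lambda$. There are thus $O(\Lambda/r)$ indices of this type.

Now fix $j\le n$ and a class $I_t$. By (10), its points can be covered by $O(1/(\varepsilon R_j))$ balls of radius $CsR_j$. By Lemma 3.8 and (11), each ball accounts for $O(R_j/r)$ indices of type $j$ in $I_t$. The class therefore has $O(1/(\varepsilon r))$ such indices. Summing over classes and types gives $|I|=O(\Lambda/r)$.

*Under Assumption 3.* On $[a^k,a^l]$, each $h_i$ differs from its linear interpolant by at most $L\|a^k-a^l\|^2/8$. By (9) and independence, distinct points of the class $I_t$ are more than $\sqrt{8t}/L$ apart. Together with (10), this gives
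$$|I_t|=O(1+\sqrt t/\varepsilon)=O(\sqrt t/\varepsilon).$$

For a second estimate we use Dudley's projection argument [7]. Since $f$ has no zero subgradient on $K$, each $a^k$ is a boundary point of the compact convex set $S=\{x\in K:f(x)\le f(y^0)\}$. It is therefore the projection onto $S$ of a point on the sphere of radius $2L$ about $y^0$. Projection is nonexpansive, so $|I_t|=O(t^{-(n-1)/2})$.

Use the first estimate for $t\le\varepsilon^{2/n}$ and the second otherwise. Both geometric sums are $O(\varepsilon^{-(1-1/n)})$. ∎

**Theorem 3.10.** *Let $0<\varepsilon\le1/e$. Under Assumptions 1 and 2, $N_\varepsilon=O(\Lambda^{1-2^{1-n}})$. Under Assumptions 1 and 3, $N_\varepsilon=O(\varepsilon^{-(1-1/n)})$.*

*Proof.* Let $P$ denote the relevant bound in Lemma 3.9. We first join $y^0$ to $y^{\bar k}$ by a chain with $O(P)$ links. This is trivial if $\bar k\le1$.

Otherwise, form a graph on $\{1,\dots,\bar k-1\}$ in which $k$ and $l$ are adjacent if $|k-l|=1$ or $[a^k,a^l]\subseteq\Phi$. Each edge can be traversed with at most two links, because $[a^k,y^{k+1}]$ and $[y^{k+1},a^{k+1}]$ are feasible. Taking every second vertex of a shortest path from $1$ to $\bar k-1$ gives an independent set, so this path has $O(P)$ vertices. Prepending $y^0,y^1$ and appending $y^{\bar k}$ gives the required chain.

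If $y^{\bar k}$ is not $\varepsilon$-stationary, then $z=z^{\bar k}$ satisfies $f(z)\le f(y^0)$. Append a minimizer $z'$ of $f$ over $\mathbb B(z,1/L)\subseteq\Phi_{y^{\bar k}}(V^{\bar k})$. For some $\xi\in\partial f(z')$, the nonzero vector $-\xi$ is normal to this ball at $z'$. Hence
$$f(z)\ge f(z')+\|\xi\|/L\ge f(z')+L^{-2}.$$

Start with $y^0=x^0$, and restart from $z'$ whenever the second case occurs. Since $\Delta\le L$, there are at most $L^3$ restarts. Concatenating the chains proves the theorem. ∎

These chains are obtained by shortening a completed run, and $f$ need not be monotone along them. Theorem 3.10 shows that the lower bounds below have the exact order of $N_\varepsilon$. It does not show that an efficient or monotone method attains them.

## 4. Worst-case examples

Throughout this section, $m=n-1$.

### 4.1. A problem with one Lipschitz DC constraint

**Theorem 4.1.** *Fix $n\ge2$ and $L\ge25$. As $\varepsilon\downarrow0$, the supremum of $N_\varepsilon$ over problems (1) satisfying Assumptions 1 and 2 has order*
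$$\big(\varepsilon^{-1}\log\varepsilon^{-1}\big)^{1-2^{1-n}}.$$
*The lower bound holds with $p=1$ and $K=\mathbb R^n$.*

*Proof.* Theorem 3.10 gives the upper bound. For the lower bound we build a valley on a grid with sides $A,A^2,A^4,\dots$, which produces the exponent. Its layers grow geometrically in size, which produces the logarithm.

For an integer $A\ge3$, put
$$A_i=A^{2^{i-1}},\qquad J=\log A,\qquad B=A_m/J\ge1,\qquad\eta=J/A_m^2.$$
Note that $A_i^2\le A_m\le1/\eta$ for $i<m$, and that $\eta\le1/A$, $\eta B^2=1/J$ and $\eta BA_m=1$. Write $q=(q',q_m)$, and define the inverse of $q$ on $\prod_i[0,A_i+1]$ by
$$\rho=e^{(q_m-A_m)/B},\qquad u_i=\rho A_iq_i\ \ (i<m),\qquad u_m=\rho/\eta.$$
Here $1/A\le\rho\le e$. Both $\rho$ and $\rho q'$ are linear in $u$. Every bound on a coordinate $q_i$ is therefore a linear inequality in $u$, and the image $U$ is a polytope. Each edge of $\Gamma$ corresponds to a segment in $U$.

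The function
$$\varphi_0(u)=\sum_{i<m}\frac{u_i^2}{2A_i^2\rho}+B^2\rho\log\rho,\qquad\rho=\eta u_m,$$
is convex for $u_m>0$. Its derivatives satisfy
$$\partial_i\varphi_0=q_i/A_i\ \ (i<m),\qquad\partial_m\varphi_0=\eta\big(B^2(1+\log\rho)-\tfrac12\|q'\|^2\big),$$
$$\operatorname{tr}\nabla^2\varphi_0=\rho^{-1}\Big(\sum_{i<m}A_i^{-2}+\eta^2(\|q'\|^2+B^2)\Big).$$
On $U$ we have $\eta\|q'\|^2\le4m$ and $|1+\log\rho|\le2J$. Thus the gradient and the Hessian both have norm at most $6m$.

Put $\kappa=1/(6m)$, and let $\varphi$ be the supremum of the tangent affine functions of $\kappa\varphi_0$ at points of $U$. Then $\varphi$ is convex and 1-Lipschitz on $\mathbb R^m$, and it equals $\kappa\varphi_0$ on $U$. Direct calculation gives
$$D(y,u)=\kappa\rho(y)\Big(\tfrac12\|q'(y)-q'(u)\|^2+B^2(e^t-1-t)\Big),\qquad t=\frac{q_m(u)-q_m(y)}B.\tag{12}$$
Set $\omega=c_0\kappa\rho$, where $c_0=1/(1000m)$. We verify the three conditions of Definition 3.4.

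*Condition (V1).* We have $\rho(u)=e^t\rho(y)$ and the elementary inequality
$$e^t-1-t\ge\tfrac16\min\{t^2,1\}\max\{1,e^t\}.$$
Since $B\ge1$, the hypothesis of (V1) and (12) imply $(q_m(y)-q_m(u))^2\le24c_0$. In particular $e^{|t|}\le2$, so $\omega(y)\le2\omega(u)$. Using (12) again gives $\|q'(y)-q'(u)\|^2\le16c_0$. Hence $\|q(y)-q(u)\|_1\le\sqrt{40c_0m}=1/5$.

*Condition (V2).* Let $\rho_j$ be the value of $\rho$ on the layer $q_m=j$. For $i<m$, this layer contains at most $A_i\cdots A_{m-1}$ edges in direction $i$, each with an image of length $\rho_jA_i$. Since $A_i\cdot A_i\cdots A_{m-1}=A_m$, the part of $\gamma$ in the layer has length at most $(m-1)A_m\rho_j$.

The edge to the next layer multiplies its initial point $u$ by $e^{1/B}$, and $\|u\|\le m\rho_j/\eta$. Its length is at most $2\|u\|/B\le2mA_m\rho_j$. Summing a geometric series, we find
$$\ell(\tau)\le\frac{3mA_m\,\rho(\gamma(\tau))}{1-e^{-1/B}}\le\frac{6m}\eta\,\rho(\gamma(\tau)).$$
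Thus (V2) holds whenever
$$\varepsilon\le\frac{c_0\kappa}{42m}\,\eta=\frac{c_0\kappa}{42m}\cdot\frac{\log A}{A^{2^m}}.\tag{13}$$

*Condition (V3).* Put $y_1=\gamma(\tau_1)$ and $\rho_1=\rho(y_1)$. The arc $\Gamma([\tau_1,\tau_1+\frac12])$ turns at most once, through a right angle. Condition (V3) certainly holds if the right derivative of $D(\gamma(\tau),y)$ at $\tau_1$ is nonpositive.

Suppose first that the arc starts in direction $\pm e_i$ with $i<m$. The inequality $\pm q_i\ge\pm q_i(y_1)$ holds on the arc and defines a convex subset of $U$, so it holds at $y$. By (12), the derivative is $\pm\kappa\rho_1(q_i(y_1)-q_i(y))\le0$.

Otherwise the arc starts in direction $e_m$. Put $a=q_m(y)-q_m(y_1)\ge0$ and $b=\|q'(y)-q'(y_1)\|$. The derivative is $\kappa\rho_1(b^2/(2B)-a)$, so we may assume $b^2>2Ba$. Then $b>0$, and the arc turns into a layer after a parameter distance $\alpha\in(0,\frac12)$. On that layer, $\rho$ equals $\rho_2=\rho_1e^{\alpha/B}\le2\rho_1$.

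Write $y=(1-\theta)y_-+\theta y_+$ with $0\le\theta\le1$, where $y_-$ lies on the first segment and $y_+$ on the second. Linearity of $\rho$ and $\rho q'$ gives
$$q'(y)-q'(y_1)=\frac{\theta\rho_2}{\rho(y)}\big(q'(y_+)-q'(y_1)\big),\qquad\frac{\theta\rho_2}{\rho(y)}\le\min\{1,2\theta\}.$$
Hence $b\le\theta$, and some point $\hat y$ of the second segment has $q'(\hat y)=q'(y)$. Since $q_m$ is concave in $u$, we have $\alpha\ge a\ge\theta\alpha\ge b\alpha$. Together with $b^2>2Ba$, this yields $\alpha<b/2$. By (12) and the bound $e^t-1-t\le t^2/2$ for $t\le0$,
$$D(\hat y,y)\le\tfrac12\kappa\rho_2\alpha^2<\tfrac12\kappa\rho_1b^2\le D(y_1,y).$$
This proves (V3).

Now take problem (4) with $K=\mathbb R^n$. By (5), $\Delta\le1$. The subgradients of $f$ have norms in $[1,\sqrt2]$, and $h=2\varphi$ is 2-Lipschitz. For $y\in\Phi$, the function $G_{y,V}$ is 5-Lipschitz and is at most $-1$ at $z=y-e_n$. Thus Assumptions 1 and 2 hold.

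For small $\varepsilon$, let $A$ be the largest integer satisfying (13). Then $\log A\asymp\log\varepsilon^{-1}$ and $A^{2^m}\asymp\Lambda$. Theorem 3.7 gives
$$N_\varepsilon\ge A^{2^m-1}-4\ge c\Lambda^{1-2^{-m}}.\qquad∎$$

### 4.2. Quadratically constrained quadratic programs

**Theorem 4.2.** *Fix $n\ge2$ and $L\ge25$. As $\varepsilon\downarrow0$, the supremum of $N_\varepsilon$ over problems (1) satisfying Assumptions 1 and 3 has order $\varepsilon^{-(1-1/n)}$. The lower bound holds with a convex quadratic objective, the fixed set $K=\{(u,w):\|u\|\le1,\ |w|\le11\}$, and finitely many concave quadratic constraints, whose number depends on $\varepsilon$.*

*Proof.* Again only the lower bound remains. For an integer $A\ge2$, take
$$A_i=A,\qquad R=\sqrt m(A+1),\qquad q(u)=Ru,\qquad\varphi(u)=\tfrac12\|u\|^2,\qquad\omega\equiv\frac1{200mR^2}.$$
Then $U=[0,1/\sqrt m]^m\subseteq\mathbb B(0,1)$ and $D(y,u)=\|q(y)-q(u)\|^2/(2R^2)$, which gives (V1). Since $\ell\le A^m/R$, condition (V2) holds if $1400\,m\varepsilon A^mR\le1$. Choose the largest such $A$, so that $A\asymp\varepsilon^{-1/n}$. In (V3), the right derivative is $\langle\gamma(\tau_1)-y,\gamma'(\tau_1+)\rangle$. It is nonpositive because the arc makes at most one right-angle turn. By Theorem 3.7, problem (4) satisfies
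$$N_\varepsilon\ge A^m-4\ge c\,\varepsilon^{-(1-1/n)}.$$

On $\mathbb B(0,1)$ we have $\psi\le\psi(\gamma(0))+4\le9/2$. Every linearization of $\|u\|^2$ at a point of this ball is at least $-3$ on the ball. Hence $G_{y,V}(u,w)\le w+15/2$ on $K$, and $z=(0,-10)$ satisfies Assumption 1(b). Assumptions 1(a) and 3 follow from (5), from $1\le\|\nabla f\|\le\sqrt2$ on $K$, and from $\operatorname{diam}K\le23$.

It remains to make the constraints quadratic. Define $\psi_j$ by restricting the maximum in the definition of $\psi$ to a finite $1/j$-net $\mathcal V_j\subset\mathbb B(0,2)$. Then $\psi_j\le\psi$, and $\psi_j\to\psi$ uniformly on $\mathbb B(0,1)$. The constraint of (4) with $\psi_j$ in place of $\psi$ has the same feasible set and the same convex approximations as the system
$$[w+\langle v,u\rangle-\sigma(v)]-\|u\|^2\le0,\qquad v\in\mathcal V_j.\tag{14}$$
The point $x^0$ is feasible for (14), and Assumptions 1 and 3 hold for large $j$.

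Suppose that for infinitely many $j$, problem (14) has a chain with fewer than $A^m-4$ links ending at an $\varepsilon$-stationary point. Along a subsequence, the number of links is constant, the vertices converge, and the steps at the final vertices converge to some $d$ with $\|d\|\le\varepsilon$. The limiting vertices form a chain of (4), and $d$ is feasible for the subproblem at its final vertex.

Every point of $K$ that strictly satisfies the constraint of this limiting subproblem is feasible for the approximating subproblems when $j$ is large. Its subproblem value is therefore at least that of $d$. By the Slater condition, such points are dense in the feasible set of the limiting subproblem, so $d$ is optimal. The limiting chain thus ends at an $\varepsilon$-stationary point, contradicting Theorem 3.7. ∎

Finally, without the uniform constants of Assumption 1, the estimate (3) cannot be improved by more than a factor of two asymptotically.

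**Proposition 4.3.** *For all $\Delta,\varepsilon>0$, there is a problem (1) in $\mathbb R^2$ with a linear objective, two quadratic constraints and initial gap $\Delta$, such that every $\Phi_y(V)$, $y\in\Phi$, has a Slater point in $\operatorname{int}K$ and*
$$N_\varepsilon\ge\frac{\Delta}{2\varepsilon^2}-1.$$

*Proof.* For $\beta>\varepsilon$ and $\mu>0$, consider
$$\min\ -\beta u\quad\text{s.t.}\quad\mu(u^2-\beta^2)-w\le0,\quad w-\mu u^2\le0,\quad(u,w)\in[0,\Delta/\beta]\times\mathbb R,$$
with $x^0=(0,0)$, $h_1=0$ and $h_2=\mu u^2$. After linearization at a feasible point $x=(u,w)$, both constraints hold strictly near $(u,\mu u^2-\mu\beta^2/2)$. This gives the Slater condition.

The point $x+d(x,V)$ is the projection of $x+\beta e_1$ onto $\Phi_x(V)$. If $u+\beta\le\Delta/\beta$, this set contains $(u+\beta,\mu(u^2+2\beta u))$, which is within $\mu(\beta^2+2\Delta)$ of $x+\beta e_1$. Choose $\mu$ so that $\beta-\mu(\beta^2+2\Delta)>\varepsilon$. Then every $\varepsilon$-stationary point has $u>\Delta/\beta-\beta$.

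Consider a feasible segment with end abscissae $u$ and $u'$. Applying the first constraint at its endpoints and the second at its midpoint gives $|u-u'|\le2\beta$. Therefore $N_\varepsilon\ge\Delta/(2\beta^2)-1/2$. Taking $\beta$ sufficiently close to $\varepsilon$ proves the claim. ∎
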